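\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{exn}{Example}

\def\proof{\noindent{Proof.} }
\def\endproof{\hfill $\Box$ \vskip .3cm}
\def\u{\mathbf{u}}
\def\w{\mathbf{w}}
\def\P{\mathbf{P}}
\def\K{\mathbf{K}}
\def\0{\mathbf{0}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}

\begin{document}

\title{Decoupling of Multi-period Mean-Variance Portfolio Selection into One-Period Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui, Li and Li derived the optimal policy for multi-period mean-variance portfolio selection with intertemporal restrictions by dynamic programming on an enlarged state space. We give a short, self-contained proof of their main result under their assumptions: a riskless asset, returns that are independent over time with positive definite covariances, and nonnegative variance weights, the last of which is positive. One change of the control variable turns the objective into a sum of unrelated one-period mean-variance objectives. Each is maximized by expanding a single variance. The proof needs no optimality principle, auxiliary problem, trial value function or matrix inversion formula, and it also gives uniqueness among all square-integrable adapted strategies. The same change of variable handles their Lagrangian problem for bankruptcy control. There we correct a sign in the arXiv version of their solution and determine exactly when a unique optimal strategy exists.

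\medskip
\noindent{\sc Key Words:} Multi-period portfolio selection; mean-variance criterion; orthogonal decomposition; intertemporal restrictions; risk control over bankruptcy.
\end{abstract}

\section{Introduction}

A control problem whose objective contains the variance of the state is not separable in the sense of dynamic programming, because the variance involves the square of an expectation. The best-known instance is the dynamic version of the model of Markowitz \cite{Markowitz},
\begin{align*}
(MMV)\quad \max~~\E(x_T)-\omega_T\Var(x_T),
\end{align*}
where $x_t$ is the wealth at time $t$ and $\omega_T>0$. Costa and Nabholz \cite{CostaNabholz} added means and variances at intermediate dates to the objective, and Zhu et al.\ \cite{Zhu} added constraints that limit the probability of bankruptcy. Cui et al.\ \cite{CLL} treated all three models in one framework. Their main result, \cite[Proposition 1]{CLL}, is an explicit optimal policy for the model with intermediate dates. This paper is concerned with its proof.

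Let us recall how such results have been obtained. Li and Ng \cite{LiNg} embedded $(MMV)$ in the family
\begin{align*}
\mathcal{A}(\lambda)\quad \min~~\E(\omega_Tx_T^2-\lambda x_T),
\end{align*}
solved each member by dynamic programming, and then identified the right $\lambda$. The works \cite{CostaNabholz} and \cite{Zhu} extend this scheme, at the price of more parameters to identify.

A second approach restores the Bellman equation by enlarging the state. In \cite{CLL} the state is $(\E(x_t),x_t-\E(x_t))$. The proof there combines a backward induction on a quadratic trial function, the Sherman-Morrison formula, and a modified optimality principle that discards terms of zero mean. Barbieri and Costa \cite{BarbieriCosta} extended this method to linear systems with multiplicative noise. Pham and Wei \cite{PhamWei} and B\"auerle and Ja\'skiewicz \cite{BJ} take the law of $x_t$ as the state and optimize over feedback functions at each step.

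A third approach belongs to mean-field linear-quadratic theory. One writes down a pair of Riccati equations and verifies the resulting feedback by completing squares in the centered control and in its mean. See Elliott et al.\ \cite{ELN} and, for indefinite weights, Ni et al.\ \cite{NZL}.

Finally, when only the terminal wealth is evaluated, the problem can be treated geometrically by projecting the constant $1$ onto the space of trading gains. See Hansen and Richard \cite{HansenRichard}, Sun and Wang \cite{SunWang}, Fontana and Schweizer \cite{FS} and \v{C}ern\'y \cite{Cerny}. That argument describes the optimal terminal payoff. The strategy has to be computed separately, and intermediate variances are not covered.

The first three approaches all optimize the decision of a period as a function of the current state. Can the state be removed before anything is optimized? In the market of \cite{CLL} it can. After one substitution, which does not depend on the objective, every strategy satisfies
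\begin{align*}
\E(x_{t+1})=s_t\E(x_t)+\E(g_t),\qquad
\Var(x_{t+1})=s_t^2(1-B_t)\Var(x_t)+\Var(g_t).
\end{align*}
Here $s_t$ and $B_t$ are market constants, and $g_t$ is a one-period trading gain that may be chosen freely in each period. A weighted sum of means and variances therefore splits into $T$ one-period problems.

Two ingredients of the argument are borrowed. The orthogonality relation (\ref{orth}) below is the one-period case of the projection just mentioned (see \cite[Section 2.2]{Cerny}). Subtracting a feedback term from the control is a standard device of linear-quadratic theory, and our feedback gain is that of \cite{LiNg}. Moreover, a variance recursion of the above form is computed in \cite{CLL} along the optimal strategy, once that strategy is known. Our contribution is to observe that the recursion holds exactly for \emph{every} strategy and to base the proof on it. We have not found this argument in the literature.

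Section 2 states the models. Section 3 proves the main result of \cite{CLL}, using only the facts (\ref{orth}) and (\ref{Zmom}), two short lemmas and one summation. Section 4 applies the same lemmas to the Lagrangian problem of the bankruptcy model. Numbered statements of \cite{CLL} always refer to the arXiv version of March 2013.

\section{Formulations of Multi-Period Mean-Variance Portfolio Selection}

The market has one riskless asset and $n$ risky assets. In period $t=0,1,\cdots,T-1$, the riskless asset has a deterministic return $s_t>1$, and the risky assets have an excess return vector $\P_t$. The vectors $\P_t$ are independent and square integrable, with $\Cov(\P_t)\succ0$. Let $\F_t=\sigma(\P_0,\cdots,\P_{t-1})$, with $\F_0$ trivial. Starting from a given number $x_0$, an investor who holds the amounts $\u_t\in\mathbb{R}^n$ in the risky assets has the wealth
\begin{align}\label{wealth}
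x_{t+1}=s_tx_t+\P_t'\u_t,\quad t=0,1,\cdots,T-1.
\end{align}

A strategy is \emph{admissible} if each $\u_t$ is $\F_t$-measurable and square integrable. By independence, each $x_t$ is then square integrable. No adapted strategy with $\E(x_T^2)<\infty$ is excluded. Indeed, $\E(x_{t+1}^2|\F_t)\geq\u_t'\Cov(\P_t)\u_t$, so square integrability passes from $x_{t+1}$ to $\u_t$, and then to $x_t$ by (\ref{wealth}). Strategies that agree almost surely are identified.

The model with intertemporal restrictions is
\begin{align*}
(MMV\mbox{-}IR)\quad \max~~J(\u)=\sum_{t=1}^T\alpha_t\big[\ell_t\E(x_t)-\rho_t\Var(x_t)\big]\quad\mbox{s.t. (\ref{wealth})},
\end{align*}
where $\alpha_t\rho_t\geq0$ for all $t$ and $\alpha_T\rho_T>0$. A date that is not evaluated has $\alpha_t=0$.

The bankruptcy model of \cite{Zhu} adds to $(MMV)$ the constraints $\Var(x_t)\leq a_t[\E(x_t)-b_t]^2$ for $1\leq t\leq T-1$, where $a_t\geq0$ and $b_t$ are given. For multipliers $\omega_1,\cdots,\omega_{T-1}\geq0$, its Lagrangian problem is
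\begin{align*}
(L(\omega))\quad \max~~L(\u)=\E(x_T)-\sum_{t=1}^T\omega_t\Var(x_t)+\sum_{t=1}^{T-1}\omega_ta_t[\E(x_t)-b_t]^2\quad\mbox{s.t. (\ref{wealth})}.
\end{align*}

The problems called $(MMV\mbox{-}MF)$ and $(L\mbox{-}MF(\omega))$ in \cite{CLL} are these two problems, with $\u_t$ written as the pair $(\E(\u_t),\u_t-\E(\u_t))$ and restricted to Markov controls. The optimal strategies found below are Markov, so they solve the restricted problems as well.

Since $\E(\P_t\P_t')\succeq\Cov(\P_t)\succ0$, we can define
\begin{align*}
\K_t=\E^{-1}(\P_t\P_t')\E(\P_t),\qquad B_t=\E(\P_t')\K_t,\qquad Z_t=1-\P_t'\K_t.
\end{align*}
The definition of $\K_t$ says that $\E(Z_t\P_t)=\0$. As $\P_t$ is independent of $\F_t$, it follows that
\begin{align}\label{orth}
\E(yZ_t\,\P_t'\w)=\E(Z_t\P_t')\,\E(y\w)=0
\end{align}
for every square-integrable $\F_t$-measurable scalar $y$ and vector $\w$. Taking $y=1$ and $\w=\K_t$ gives
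\begin{align}\label{Zmom}
\E(Z_t^2)=\E(Z_t)=1-B_t.
\end{align}
Moreover $0\leq B_t<1$. For $B_t\geq0$ by its definition, and $Z_t=0$ almost surely would give $\K_t'\Cov(\P_t)\K_t=0$, hence $\K_t=\0$ and $Z_t=1$.

\section{Optimal Policies with and without Intertemporal Restrictions}

We replace the control $\u_t$ by $\w_t$, and write $g_t$ for the gain of $\w_t$:
\begin{align}\label{subst}
\w_t=\u_t+s_t\big(x_t-\E(x_t)\big)\K_t,\qquad g_t=\P_t'\w_t.
\end{align}
As $x_t$ depends only on the earlier controls, (\ref{subst}) can be solved for $\u_0,\u_1,\cdots$ in turn. Thus every square-integrable adapted sequence $(\w_t)$ comes from exactly one admissible strategy.

\begin{lemma}\label{lem:rec}
\sl Every admissible strategy satisfies
\begin{align}
\E(x_{t+1})&=s_t\E(x_t)+\E(g_t),\label{mean}\\
\Var(x_{t+1})&=s_t^2(1-B_t)\Var(x_t)+\Var(g_t).\label{var}
\end{align}
\end{lemma}

\proof Substituting (\ref{subst}) into (\ref{wealth}) gives
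\begin{align*}
x_{t+1}=s_t\E(x_t)+s_t\big(x_t-\E(x_t)\big)Z_t+g_t.
\end{align*}
By independence and (\ref{Zmom}), the middle term has mean zero and variance $s_t^2(1-B_t)\Var(x_t)$. By (\ref{orth}), it is uncorrelated with $g_t$.
\endproof

\begin{lemma}\label{lem:one}
\sl For every real number $k$,
\begin{align}\label{square}
\Var\big(\P_t'(\w_t-k\K_t)\big)=\Var(g_t)-2k(1-B_t)\E(g_t)+k^2B_t(1-B_t).
\end{align}
This quantity vanishes if and only if $\w_t=k\K_t$ almost surely.
\end{lemma}

\proof The left side is $\Var(g_t+kZ_t)$. By (\ref{orth}) and (\ref{Zmom}), $\Cov(g_t,Z_t)=-(1-B_t)\E(g_t)$ and $\Var(Z_t)=B_t(1-B_t)$, which gives (\ref{square}). Conditioning on $\F_t$ shows that the left side is at least $\E[(\w_t-k\K_t)'\Cov(\P_t)(\w_t-k\K_t)]$, and $\Cov(\P_t)\succ0$.
\endproof

As in \cite{CLL}, define for $t=T-1,\cdots,1$
\begin{align*}
\left\{\begin{array}{l}
p_t=\alpha_t\rho_t+s_t^2(1-B_t)p_{t+1},\\
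p_T=\alpha_T\rho_T,
\end{array}\right.\qquad
\left\{\begin{array}{l}
q_t=\alpha_t\ell_t+s_tq_{t+1},\\
q_T=\alpha_T\ell_T.
\end{array}\right.
\end{align*}
Every $p_t$ is positive. Empty sums equal $0$ and empty products equal $1$. The following is \cite[Proposition 1]{CLL}, together with uniqueness.

\begin{proposition}\label{prop:main}
\sl Problem $(MMV\mbox{-}IR)$ has a unique optimal strategy. For $t=0,1,\cdots,T-1$, it satisfies
\begin{align}
\u_t^*-\E(\u_t^*)&=-s_t\big(x_t-\E(x_t)\big)\K_t,\label{centered}\\
\E(\u_t^*)&=k_t\K_t,\qquad k_t=\frac{q_{t+1}}{2p_{t+1}(1-B_t)},\label{meanu}
\end{align}
and the expected wealth under it is
\begin{align}\label{meanx}
\E(x_t)=x_0\prod_{i=0}^{t-1}s_i+\sum_{j=0}^{t-1}\frac{q_{j+1}}{2p_{j+1}}\cdot\frac{B_j}{1-B_j}\prod_{i=j+1}^{t-1}s_i,\quad t=0,1,\cdots,T.
\end{align}
\end{proposition}

\proof Multiply (\ref{mean}) by $q_{t+1}$ and (\ref{var}) by $-p_{t+1}$, and add over $t=0,\cdots,T-1$. By the recursions for $p_t$ and $q_t$, and since $\Var(x_0)=0$, the result is
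\begin{align}\label{split}
J(\u)=s_0q_1x_0+\sum_{t=0}^{T-1}\big[q_{t+1}\E(g_t)-p_{t+1}\Var(g_t)\big].
\end{align}
The $t$-th summand depends on $\w_t$ alone. By Lemma \ref{lem:one} with $k=k_t$, it equals
\begin{align*}
p_{t+1}k_t^2B_t(1-B_t)-p_{t+1}\Var\big(\P_t'(\w_t-k_t\K_t)\big).
\end{align*}
Hence a strategy is optimal if and only if $\w_t=k_t\K_t$ for all $t$. By (\ref{subst}), this is the same as (\ref{centered}) and (\ref{meanu}). Then $\E(g_t)=k_tB_t$, and iterating (\ref{mean}) gives (\ref{meanx}).
\endproof

\begin{remark}
\sl The proof also gives the optimal value,
\begin{align*}
J(\u^*)=s_0q_1x_0+\sum_{t=0}^{T-1}\frac{q_{t+1}^2}{4p_{t+1}}\cdot\frac{B_t}{1-B_t}.
\end{align*}
The factors $(1-B_t)^{-1}$ are missing from the constant term of \cite[(9)]{CLL}, which has no effect on the policy. The signs of the weights entered our proof only through $p_t>0$, so negative intermediate weights $\alpha_t\rho_t$ are allowed as long as all the $p_t$ stay positive.
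\end{remark}

The two models solved in \cite{CLL} by this proposition are recovered as follows.

Case 1: Only the date $T$ is evaluated, with $\alpha_T\ell_T=1$ and $\alpha_T\rho_T=\omega_T$. Put $d_t=\prod_{j=t}^{T-1}(1-B_j)$. Then $q_t=\prod_{j=t}^{T-1}s_j$, $p_t=\omega_Tq_t^2d_t$ and $k_t=(2\omega_Tq_{t+1}d_t)^{-1}$. Since $B_t/d_t=1/d_t-1/d_{t+1}$, Lemma \ref{lem:rec} gives
\begin{align*}
\E(x_T)=x_0\prod_{i=0}^{T-1}s_i+\frac{\theta}{2\omega_T},\qquad \Var(x_T)=\frac{\theta}{4\omega_T^2},\qquad\theta=\frac1{d_0}-1.
\end{align*}
If $\theta>0$, eliminating $\omega_T$ yields the efficient frontier of Li and Ng \cite{LiNg},
\begin{align*}
\Var(x_T)=\frac1\theta\Big(\E(x_T)-x_0\prod_{i=0}^{T-1}s_i\Big)^2\quad\mbox{for }\E(x_T)\geq x_0\prod_{i=0}^{T-1}s_i.
\end{align*}

Case 2: Several dates are evaluated, as in Costa and Nabholz \cite{CostaNabholz}, and a riskless asset is present. Setting $\alpha_t=0$ at the other dates, we obtain the feedback policy $\u_t^*=(k_t+s_t\E(x_t)-s_tx_t)\K_t$, where $\E(x_t)$ is the number given by (\ref{meanx}).

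\section{Lagrangian Problem for Risk Control over Bankruptcy}

The objective of $(L(\omega))$ is not linear in the means, so its periods do not separate completely. Lemmas \ref{lem:rec} and \ref{lem:one} nevertheless reduce it to a deterministic problem with a scalar state. Set $\omega_0=a_0=b_0=0$. Starting from $\bar p_T=\omega_T$, $\eta_T=0$ and $\xi_T=\frac12$, define for $t=T-1,\cdots,0$
\begin{align*}
\bar p_t&=\omega_t+s_t^2(1-B_t)\bar p_{t+1}, & D_t&=\bar p_{t+1}(1-B_t)-\eta_{t+1}B_t,
\end{align*}
and, provided that $D_t>0$,
\begin{align*}
\zeta_{t+1}=\frac{\bar p_{t+1}(1-B_t)}{D_t},\qquad
\eta_t=\omega_ta_t+s_t^2\zeta_{t+1}\eta_{t+1},\qquad
\xi_t=-\omega_ta_tb_t+s_t\zeta_{t+1}\xi_{t+1}.
\end{align*}
The numbers $\bar p_t$ are defined and positive for all $t$. The other recursions stop if some $D_t\leq0$ is reached.

\begin{proposition}\label{prop:bank}
\sl Problem $(L(\omega))$ has a unique optimal strategy if and only if $D_t>0$ for $t=T-1,\cdots,0$. In that case the optimal strategy satisfies (\ref{centered}) and
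\begin{align}\label{meanu2}
\E(\u_t^*)=\kappa_t\K_t,\qquad \kappa_t=\frac{\xi_{t+1}+\eta_{t+1}s_t\E(x_t)}{D_t},
\end{align}
the expected wealth follows
\begin{align}\label{meanx2}
\E(x_{t+1})=\zeta_{t+1}s_t\E(x_t)+\frac{\xi_{t+1}B_t}{D_t},
\end{align}
and the optimal value is
\begin{align*}
H(\omega)=\eta_0x_0^2+2\xi_0x_0+\sum_{t=0}^{T-1}\Big[\frac{\xi_{t+1}^2B_t}{D_t}+\omega_ta_tb_t^2\Big].
\end{align*}
If the recursion stops with $D_t<0$, the objective is unbounded above.
\end{proposition}

\proof Write $m_t=\E(x_t)$ and $\E(g_t)=B_tc_t$. If $B_t=0$, then $\E(\P_t)=\K_t=\0$ and $\E(g_t)=0$, and we take $c_t=0$. Lemma \ref{lem:one} with $k=c_t$ gives
\begin{align*}
\Var(g_t)=B_t(1-B_t)c_t^2+r_t,
\end{align*}
where $r_t\geq0$, with equality if and only if $\w_t=c_t\K_t$. Summing (\ref{var}) with the weights $\bar p_{t+1}$, we get
\begin{align}\label{Lred}
L(\u)=m_T+\sum_{t=0}^{T-1}\Big[\omega_ta_t(m_t-b_t)^2-\bar p_{t+1}B_t(1-B_t)c_t^2-\bar p_{t+1}r_t\Big],
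\end{align}
while (\ref{mean}) reads $m_{t+1}=s_tm_t+B_tc_t$. Put $f_t=\eta_tm_t^2+2\xi_tm_t$, so that $f_T=m_T$. Expanding $f_{t+1}$ gives
\begin{align}\label{step1}
f_{t+1}-\bar p_{t+1}B_t(1-B_t)c_t^2
={}&\eta_{t+1}s_t^2m_t^2+2\xi_{t+1}s_tm_t\nonumber\\
&+B_t\big[2(\xi_{t+1}+\eta_{t+1}s_tm_t)c_t-D_tc_t^2\big].
\end{align}
When $D_t>0$, we complete the square in $c_t$ and use $\zeta_{t+1}=1+\eta_{t+1}B_t/D_t$ to obtain
\begin{align}\label{step2}
&f_{t+1}+\omega_ta_t(m_t-b_t)^2-\bar p_{t+1}B_t(1-B_t)c_t^2\nonumber\\
&\qquad=f_t+\frac{\xi_{t+1}^2B_t}{D_t}+\omega_ta_tb_t^2-B_tD_t(c_t-\kappa_t)^2.
\end{align}

Suppose that every $D_t$ is positive. Adding (\ref{step2}) over $t$ turns (\ref{Lred}) into
\begin{align*}
L(\u)=H(\omega)-\sum_{t=0}^{T-1}\big[B_tD_t(c_t-\kappa_t)^2+\bar p_{t+1}r_t\big].
\end{align*}
The sum is nonnegative, and it vanishes exactly when $\w_t=\kappa_t\K_t$ for all $t$. These equations, solved forward in time, determine one admissible strategy. They are equivalent to (\ref{centered}) and (\ref{meanu2}), and (\ref{mean}) then gives (\ref{meanx2}).

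Suppose instead that the recursion stops with $D_\tau\leq0$. Then $B_\tau>0$, so $\K_\tau\neq\0$. Given an admissible $\u$ and a real number $c$, let $\u^c$ keep $\w_t$ for $t<\tau$, use $\w_\tau=c\K_\tau$, and use $\w_t=\kappa_t\K_t$ for $t>\tau$, with $\kappa_t$ computed from its own mean wealth. Applying (\ref{step2}) for $t>\tau$ and (\ref{step1}) for $t=\tau$ in (\ref{Lred}) shows that $L(\u^{c_\tau})\geq L(\u)$ and that
\begin{align*}
L(\u^c)=C+B_\tau\big[2(\xi_{\tau+1}+\eta_{\tau+1}s_\tau m_\tau)c-D_\tau c^2\big],
\end{align*}
where $C$ and $m_\tau$ do not depend on $c$. If $D_\tau<0$, this is unbounded above. If $D_\tau=0$ and $\u$ is optimal, it is an affine function of $c$ that attains its maximum at $c_\tau$. It is then constant, and the distinct strategies $\u^c$ are all optimal. In neither case is there a unique optimal strategy.
\endproof

Proposition 2 of \cite{CLL} has $\bar p_{t+1}(1-B_t)+\eta_{t+1}B_t$ in place of $D_t$, with a corresponding change in $\zeta_{t+1}$, and it has no positivity condition. The plus sign arises in the last line of the proof of Lemma 4 there. The following example shows that the proposition is false in that form. We have not compared it with the journal version.

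\begin{exn}
\sl Let $T=2$, $n=1$, $x_0=1$ and $s_0=s_1=5/4$, and let each excess return be $-1/10$ or $3/10$ with equal probability. Then $\K_t=2$ and $B_t=1/5$. Choose $\omega_1=5$, $\omega_2=1$, $a_1=1/10$ and $b_1=0$, so that $\bar p_1=25/4$, $\eta_1=1/2$ and $\xi_1=5/8$.

Both versions of the proposition prescribe $\w_1=\frac58\K_1$. With this choice, the objective depends on the first investment $u$ through
\begin{align*}
\frac54\cdot\frac{u}{10}+\frac12\Big(\frac54+\frac{u}{10}\Big)^2-\frac{25}{4}\cdot\frac{u^2}{25}
=\frac{25}{32}+\frac u4-\frac{49}{200}u^2,
\end{align*}
up to an additive constant. The only maximizer is $u=25/49$, as (\ref{meanu2}) predicts with $D_0=49/10$. The formula with the plus sign gives $u=25/51$.
\end{exn}

The positivity condition can fail. For $T=2$ we have
\begin{align*}
D_0=\omega_1(1-B_0-a_1B_0)+\omega_2s_1^2(1-B_0)(1-B_1),
\end{align*}
which is negative for large $\omega_1$ whenever $a_1B_0>1-B_0$. Proposition \ref{prop:bank} concerns fixed multipliers only, and we make no claim about duality between $(L(\omega))$ and the constrained model.

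\section{Conclusions}

In a market with a riskless asset and independent returns, the substitution (\ref{subst}) separates the variance inherited from the past from the variance created in the current period. The objective with intertemporal restrictions then becomes the sum (\ref{split}) of one-period objectives, and the policy of Cui et al.\ \cite{CLL} follows from the single variance expansion (\ref{square}). The coefficients $q_{t+1}$ and $p_{t+1}$ are the total weights that a unit of mean and a unit of variance created in period $t$ carry in the objective. For the Lagrangian problem of the bankruptcy model, the same two lemmas leave only a scalar completion of squares, which gives the corrected policy and the exact condition for a unique optimum.

\end{document}
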